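# Optimal Dwell-Time Bounds from Vector Comparison Systems for Switched and Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimum dwell time certified by the Lyapunov comparison method depends on the dimension of the comparison system. The method assigns $k$ time-invariant Lyapunov functions to each mode and bounds them by an arbitrary monotone system without inputs. Consider a switched impulsive system with finitely many time-invariant, locally Lipschitz modes. Suppose that it is exponentially input-to-state stable for dwell time $\theta$, with an estimate that absorbs its overshoot in time $M\theta$, $M\ge1$. We prove that $k$ functions certify the dwell time $4kM^{1/k}\theta$ and that the exponent $1/k$ is optimal. The worst-case number of functions needed to come within a fixed factor $K>1$ of $\theta$ has exact order $\ln M$. Without the exponential estimate, the method can fail for every $k$ and every dwell time. The lower bounds and this failure already occur for smooth nonlinear planar systems with two modes and no jumps.

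## I. Introduction

A switched impulsive system follows one of several differential equations and, at isolated instants, changes equation, resets its state, or does both [1]. Such events can destroy input-to-state stability (ISS) [2] even when every equation is stable. A basic problem is therefore to find a dwell time, that is, a separation between events under which ISS is preserved.

The usual approach assigns one Lyapunov function to each mode and compares its decay during flows with its growth at events. This was done with linear rates in [3]–[5] and with nonlinear rates in [6]. Mancilla-Aguilar and Haimovich [7] unified these results by showing that ISS follows from the stability of a scalar comparison system without inputs. They closed by asking to what extent conditions of this kind are necessary.

Converse theorems are available when the Lyapunov function may depend on time or on a clock, or when the inequalities may involve the flow itself [8]–[11]. Finite sets of conditions can be obtained by discretizing the clock or the switching constraint [12], [13]. The explicit criteria of [3]–[6], however, use only time-invariant functions and the maps that define the system. For one such function per mode and linear rates, Della Rossa and Tanwani [14] characterized the stability property that is certified, and showed that it is strictly stronger than dwell-time stability.

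The classical way to strengthen a scalar comparison is to use a vector Lyapunov function, as proposed by Bellman [15] and Matrosov [16]. Sufficient conditions of this type for impulsive systems can be found in [1], [17]. To the best of our knowledge, it has not been determined how much each additional component can gain. Known lower bounds on the complexity of Lyapunov functions for switched systems, such as [18], [19], concern prescribed classes like polynomials. They do not limit a method whose components are arbitrary functions.

In this paper we find the worst-case gain. Suppose that a time-invariant, locally Lipschitz system satisfies an exponential ISS estimate with overshoot $C$ and rate $\lambda$ for dwell time $\theta$, and that $M=\ln C/(\lambda\theta)\ge1$. One function per mode certifies a dwell time of order $M\theta$. Theorem 3.1 shows that $k$ functions replace $M$ by $M^{1/k}$, and that in the worst case this is optimal up to a factor polynomial in $k$. Theorem 3.2 shows that, for $2\le K\le M$, the number of functions needed to certify $K\theta$ has worst-case order $\ln M/\ln K$. Neither bound involves the state dimension. Theorem 3.3 gives a smooth planar system, stable under a dwell time, for which no finite number of functions certifies any dwell time. The lower bounds concern monotone comparison systems and do not restrict the methods of [8]–[13].

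Our constructions start from a trajectory supremum of the kind used in [8], [9], combined with the robustness margin of Sontag and Wang [20]. One of them uses Erlang's method of stages [21]. The lower bounds rest on the observation behind the Dushnik–Miller dimension [22], namely that the order of $\mathbb R^k$ is an intersection of only $k$ total preorders. We combine it with an increment argument of a type familiar in combinatorics.

Section II describes the systems and the comparison method. Section III states the main results. Sections IV and V establish the upper and lower bounds. Section VI contains the longer proofs, and Section VII the conclusions.

**Notation.** $|\cdot|$ is the Euclidean norm. For $z\in\mathbb R^k$, components are numbered $0,\dots,k-1$ and $\|z\|=\max_l|z_l|$. Inequalities and suprema of vectors are componentwise. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A map $F:\mathbb R^k\to\mathbb R^k$ is *quasimonotone* if each $F_l$ is nondecreasing in every variable other than $z_l$. We write
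$$D_f^+W(\xi,\mu)=\limsup_{\varepsilon\to0^+}\frac{W(\xi+\varepsilon f(\xi,\mu))-W(\xi)}{\varepsilon}.$$

## II. Stability of Switched Impulsive Systems with Inputs

### A. Switched impulsive systems with inputs

Let $\mathcal M$ be a finite set of modes and $\mathcal E\subset\mathcal M\times\mathcal M$ a set of allowed transitions. A *schedule* consists of finitely or infinitely many event times $0<\tau_1<\tau_2<\cdots$ and a right-continuous signal $\sigma:\mathbb R_{\ge0}\to\mathcal M$. The signal is constant between events and satisfies $(\sigma(\tau^-),\sigma(\tau))\in\mathcal E$ at each event $\tau$. We denote the whole schedule by $\sigma$. The set of schedules whose events are at least $\theta$ apart is $\mathcal S_\theta$. Consider
$$
\begin{aligned}
\dot x(t)&=f_{\sigma(t)}(x(t),u(t))&&\text{between events},\\
x(t)&=g_{\sigma(t^-)\sigma(t)}(x(t^-),u(t))&&\text{at events}.
\end{aligned}\tag{1}
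$$
Throughout, $f_i,g_{ij}:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ are locally Lipschitz and vanish at $(0,0)$. Inputs are measurable and locally essentially bounded. As in [7], $\|u\|_\sigma$ is the larger of the essential supremum of $|u|$ and its supremum over the event times. The system has *no jumps* if $g_{ij}(\xi,\mu)\equiv\xi$. Since $\mathcal S_\theta$ is shift invariant, we take the initial time to be zero.

### B. Stability definitions

System (1) is *ISS over* $\mathcal S_\theta$ if there exist $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$ such that all solutions with $\sigma\in\mathcal S_\theta$ satisfy
$$|x(t)|\le\beta(|x(0)|,t)+\rho(\|u\|_\sigma).$$
Under a dwell time, this property coincides with the strong ISS of [7], by [7, Proposition II.3].

**Definition 2.1.** Let $M\ge1$ and $\theta>0$. System (1) is *$(M,\theta)$-ISS* if there exist $\alpha_1,\alpha_2,\rho\in\mathcal K_\infty$ and functions $\omega_i$, $i\in\mathcal M$, locally Lipschitz away from the origin, such that $\alpha_1(|\xi|)\le\omega_i(\xi)\le\alpha_2(|\xi|)$ and all solutions with $\sigma\in\mathcal S_\theta$ satisfy
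$$\omega_{\sigma(t)}(x(t))\le\max\big\{e^{1-t/(M\theta)}\omega_{\sigma(0)}(x(0)),\ \rho(\|u\|_\sigma)\big\}.\tag{2}$$

The ordinary exponential estimate $|x(t)|\le Ce^{-\lambda t}|x(0)|+\rho(\|u\|_\sigma)$ implies (2), with another gain. Indeed, take $\omega_i(\xi)=|\xi|^{1/\ln(2C)}$ and $M=\max\{1,\ln(2C)/(\lambda\theta)\}$.

### C. Comparison certificates

Let $F^i:\mathbb R^k\to\mathbb R^k$ be continuous and quasimonotone, and let $G^{ij}:\mathbb R^k_{\ge0}\to\mathbb R^k_{\ge0}$ be nondecreasing, all vanishing at zero. The associated *comparison system* is
$$\dot z=F^{\sigma(t)}(z)\ \text{ between events},\qquad z(t)=G^{\sigma(t^-)\sigma(t)}(z(t^-))\ \text{ at events}.\tag{3}$$
If solutions are not unique, we always take the componentwise greatest one. System (3) is *globally uniformly asymptotically stable (GUAS) over* $\mathcal S_T$ if there is $\beta\in\mathcal{KL}$ such that, for all $\sigma\in\mathcal S_T$ and $z(0)\ge0$, the solution exists on $\mathbb R_{\ge0}$ and $\|z(t)\|\le\beta(\|z(0)\|,t)$.

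**Definition 2.2.** A *certificate of dimension $k$ for dwell time $T$* consists of a system (3) that is GUAS over $\mathcal S_T$ and of functions $V^i:\mathbb R^n\to\mathbb R^k_{\ge0}$, locally Lipschitz away from the origin, such that for some $\phi_1,\phi_2,\chi\in\mathcal K_\infty$:

a) $\phi_1(|\xi|)\le\|V^i(\xi)\|\le\phi_2(|\xi|)$;

b) whenever $\xi\ne0$ and $\|V^i(\xi)\|\ge\chi(|\mu|)$,
$$D^+_{f_i}V^i(\xi,\mu)\le F^i(V^i(\xi)),\qquad V^j(g_{ij}(\xi,\mu))\le G^{ij}(V^i(\xi))\quad\text{for }(i,j)\in\mathcal E.$$

The certificate is *linear* if all $F^i$ and $G^{ij}$ are linear.

For $k=1$ this is the method of [7], specialized to time-invariant functions and rates and to nondecreasing jump rates.

Ważewski's theorem [23, Ch. 1] states the following. If $F$ is continuous and quasimonotone and $v$ is absolutely continuous with $\dot v\le F(v)$ almost everywhere, then $v$ stays below the greatest solution of $\dot z=F(z)$ issued from any $z(s)\ge v(s)$. Together with the monotonicity of $G^{ij}$, it gives
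$$V^{\sigma(s)}(x(s))\le z(s)\ \Longrightarrow\ V^{\sigma(t)}(x(t))\le z(t),\qquad t\ge s,\tag{4}$$
provided that $x\neq0$ and $\|V^{\sigma}(x)\|\ge\chi(\|u\|_\sigma)$ on $[s,t)$. The same holds with left limits at either end.

**Proposition 2.3.** *If (1) has a certificate for dwell time $T$, then it is ISS over $\mathcal S_T$.*

The proof adapts that of [7, Theorem III.1] and is given in Section VI-A.

## III. Main Results

The first result determines what a prescribed number of functions can achieve.

**Theorem 3.1.** *Let $M\ge1$ and $\theta>0$.*

*a) For each $k\ge1$, every $(M,\theta)$-ISS system has a certificate of dimension $k$ for dwell time*
$$4k\,M^{1/k}\,\theta.$$

*b) There is an $(M,\theta)$-ISS system such that every certificate of any dimension $k$ for a dwell time $K\theta$, $K\ge1$, satisfies*
$$K>\frac{M^{1/k}}{44k^4}.$$
*This system is planar, of class $C^\infty$ and without inputs. It can be chosen either with two modes and no jumps, or with a single mode.*

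The second result determines how many functions a prescribed accuracy requires. For $K>1$, let
$$\Lambda(K)=\tfrac12\ln K-1+K^{-1/2}>0.$$

**Theorem 3.2.** *Let $M\ge1$, $\theta>0$ and $K>1$.*

*a) Every $(M,\theta)$-ISS system has a linear certificate for dwell time $K\theta$ of dimension*
$$1+\left\lceil\frac{\ln(16M)}{\Lambda(K)}\right\rceil.$$

*b) For the systems of Theorem 3.1b), every certificate for dwell time $K\theta$, linear or not, has dimension greater than*
$$\frac{\ln M}{5\ln(84K)}.$$

For $2\le K\le M$, both bounds lie within absolute constant factors of $\ln M/\ln K$. The third result shows that the exponential estimate cannot be dropped.

**Theorem 3.3.** *There is a planar $C^\infty$ system without inputs that is ISS over $\mathcal S_1$ and has no certificate of any finite dimension for any dwell time. It can be chosen either with two modes and no jumps, or with a single mode.*

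**Remark 1.** Letting $M\to\infty$ in Theorem 3.1 shows that every additional component matters. For each $k$, there are planar systems for which $k+1$ functions improve on the best dwell time obtainable with $k$ functions by an arbitrarily large factor.

**Remark 2.** The lower bounds use only Definition 2.2a), the implication (4) for zero input, and the convergence of the solutions of (3) under one periodic schedule. They therefore persist when $F$ and $G$ depend on time and on the schedule, as the rates in [7] may, provided that (4) holds.

## IV. Construction of Certificates

In this section we prove the upper bounds. After rescaling time, we may assume that (1) is $(M,1)$-ISS. Set $c=1/(2M)$.

Both constructions start from a function $Q_i(\xi,s)$, which predicts the worst value of a Lyapunov function after $s$ further units of flow. The following lemma is proved in Section VI-B.

**Lemma 4.1.** *There exist $\varrho\in\mathcal K_\infty$ and continuous functions $Q_i:\mathbb R^n\times\mathbb R\to\mathbb R_{\ge0}$, locally Lipschitz on $(\mathbb R^n\setminus\{0\})\times\mathbb R$, such that $U_i=Q_i(\cdot,0)$ and $Q_i$ have the following properties.*

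*i) $\omega_i\le U_i\le e\,\omega_i$, and $Q_i(\xi,\cdot)$ is nonincreasing and constant on $(-\infty,0]$.*

*ii) If $\xi\ne0$ and $|\mu|\le\varrho(|\xi|)$, there is a curve $\xi_\varepsilon=\xi+\varepsilon f_i(\xi,\mu)+o(\varepsilon)$ such that*
$$e^{c\varepsilon}Q_i(\xi_\varepsilon,s)\le Q_i(\xi,s+\varepsilon)\qquad\forall s\in\mathbb R,\ \varepsilon\ge0.\tag{5}$$

*iii) If in addition $(i,j)\in\mathcal E$ and $\xi^+=g_{ij}(\xi,\mu)$, then*
$$Q_j(\xi^+,1)\le U_i(\xi),\qquad U_j(\xi^+)\le e\,U_i(\xi).\tag{6}$$

All the functions constructed below satisfy $U_i/2\le\|V^i\|\le eU_i$ and are locally Lipschitz away from the origin. Thus Definition 2.2a) holds, and Dini derivatives can be computed along $\xi_\varepsilon$. With $\chi=\phi_2\circ\varrho^{-1}$, it suffices to check Definition 2.2b) for $|\mu|\le\varrho(|\xi|)$. The maps $F$ and $G$ will not depend on the mode, and we omit the mode index in flow computations.

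**Lemma 4.2.** *Let $F$ be Lipschitz, quasimonotone and positively homogeneous of degree one. Let $G(z)=z_{k-1}w$, where $w\ge(1,\dots,1)$. Suppose that the solution of $\dot z=F(z)$, $z(0)=w$, has the form $e^{-ct}y(t)$ with*
$$\|y(t)\|\le e^2\quad(t\ge0),\qquad y_{k-1}(t)\le e^{ct/2}\quad(t\ge K).\tag{7}$$
*Then (3) is GUAS over $\mathcal S_K$.*

*Proof.* Before the first event, $z(t)\le\|z(0)\|e^{-ct}y(t)$. After an event $\tau$ and until the next one,
$$z(t)=z_{k-1}(\tau^-)e^{-c(t-\tau)}y(t-\tau).$$
Hence consecutive events $\tau<\tau'$ satisfy $z_{k-1}(\tau'^-)\le e^{-c(\tau'-\tau)/2}z_{k-1}(\tau^-)$. It follows that $\|z(t)\|\le e^{4-ct/2}\|z(0)\|$. ∎

*Proof of Theorem 3.1a).* For $k=1$, take $V^i=U_i$, $F(z)=-cz$ and $w=e$. Lemma 4.1 gives the required inequalities, and (7) holds with $K=4M$.

Let $k\ge2$. Put $\delta=M^{-1/k}$, $\nu_l=\delta^l$ and $L=2+\ln M$. Define
$$V_0(\xi)=Q(\xi,1),\qquad V_l(\xi)=\max_{0\le s\le1}e^{\nu_ls}Q(\xi,s),\quad1\le l\le k-1.$$
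For $l\ge1$ we have $U\le V_l\le eU$ and $V_l\ge e^{\nu_l}V_0$. For $l\ge2$ we have $V_l\le V_{l-1}$. By (6), the jump inequality holds with $G(z)=z_{k-1}w$ and $w=(1,e^2,\dots,e^2)$.

By (5), $D_f^+V_0\le-cV_0$. For $l\ge1$, distinguishing the cases $s+\varepsilon\le1$ and $s+\varepsilon>1$ in (5) gives
$$e^{c\varepsilon}V_l(\xi_\varepsilon)\le\max\{e^{-\nu_l\varepsilon}V_l(\xi),\ e^{\nu_l}V_0(\xi)\}.$$
Hence $D_f^+V_l\le-cV_l$ always, and $D_f^+V_l\le-(c+\nu_l)V_l$ when $V_l>e^{\nu_l}V_0$. Set
$$E_l(z)=\max\{-\nu_lz_l,\ L(e^{\nu_l}z_0-z_l)\}.$$
The flow inequality then holds with $F(z)=-cz+H(z)$, where
$$H_0=0,\qquad H_1=E_1,\qquad H_l(z)=\min\{E_l(z),\ L(z_{l-1}-z_l)\}\quad(l\ge2).$$
This $F$ is Lipschitz, quasimonotone and positively homogeneous.

It remains to verify (7) for $\dot y=H(y)$, $y(0)=w$. We have $y_0\equiv1$. Since $L\ge2$ and $1-e^{-\nu_l}\ge\nu_l/2$,
$$y_l\ge e^{2\nu_l}\ \Longrightarrow\ \dot y_l\le-\nu_ly_l\qquad(l\ge1).\tag{8}$$
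In particular, $\|y\|\le e^2$. We claim that
$$y_l(t)\le e^{2\nu_l}\qquad\text{for }t\ge4l/\delta,\quad l\ge1.\tag{9}$$
For $l=1$ this follows from (8). Suppose that it holds for $l-1$. From time $4(l-1)/\delta$ on, $\dot y_l\le L(e^{2\nu_{l-1}}-y_l)$. One time unit later,
$$y_l\le e^{2\nu_{l-1}}+e^{2-L}\le e^{2\nu_{l-1}}+\nu_{l-1}\le e^{3\nu_{l-1}}.$$
By (8), after a further time $3\nu_{l-1}/\nu_l=3/\delta$, the bound $y_l\le e^{2\nu_l}$ holds and persists. Since $1+3/\delta\le4/\delta$, this proves (9).

Finally, $t\ge4k/\delta$ implies $ct/2\ge k\delta^{k-1}\ge2\nu_{k-1}$. Thus (7) holds with $K=4kM^{1/k}$. ∎

In this construction the components act one after another, which causes the factor $k$. Averaging $Q$ instead of maximizing it lets them act simultaneously.

*Proof of Theorem 3.2a).* Let $k\ge2$ be the stated dimension and let $\nu=(k-1)/\sqrt K$. Let $X_0=0$, and let $X_l$ be a sum of $l$ independent exponential random variables of rate $\nu$. Define
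$$V_l(\xi)=\mathbb E\,Q(\xi,1-X_l),\qquad0\le l\le k-1.$$
For $l\ge1$, the functions $q_l(\varepsilon)=\mathbb E\,Q(\xi,1+\varepsilon-X_l)$ satisfy
$$q_l(\varepsilon)=\int_{-\infty}^{\varepsilon}\nu e^{-\nu(\varepsilon-s)}q_{l-1}(s)\,ds,$$
so that $q_l'=\nu(q_{l-1}-q_l)$. By (5), $e^{c\varepsilon}V_l(\xi_\varepsilon)\le q_l(\varepsilon)$. The flow inequality therefore holds with
$$F_0(z)=-cz_0,\qquad F_l(z)=-cz_l+\nu(z_{l-1}-z_l)\quad(l\ge1).$$

The mean of $X_{k-1}$ is $\sqrt K$. By Chernoff's inequality, the probability that $X_{k-1}$ lies below $a\sqrt K$ (for $a<1$) or above it (for $a>1$) is at most $e^{-(k-1)(a-1-\ln a)}$. Taking $a=K^{\mp1/2}$ and using $\sqrt K-1/\sqrt K\ge\ln K$, we obtain
$$p_-:=\mathbb P(X_{k-1}<1)\le\frac1{16M},\qquad p_+:=\mathbb P(X_{k-1}>K)\le\frac1{16M}.$$
Lemma 4.1i) gives $V_l\le U$ and $V_{k-1}\ge(1-p_-)U$. By (6), the jump inequality holds with $G(z)=z_{k-1}w$ and $w=(1,e,\dots,e)/(1-p_-)$.

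The function $y$ of Lemma 4.2 is
$$y_l(t)=\frac{1+(e-1)\mathbb P(X_l>t)}{1-p_-}\le e^2.$$
For $t\ge K$, we get $y_{k-1}(t)\le e^{2p_++2p_-}\le e^{1/(4M)}\le e^{ct/2}$. Thus (7) holds. ∎

## V. Lower Bounds for Switched and Impulsive Systems

All the lower bounds come from one planar construction, which has dwell time $5$. Other dwell times are obtained by rescaling time.

For $\xi$ in the open first quadrant, call $p(\xi)=\ln(\xi_2/\xi_1)$ the *position* of $\xi$. Fix the following $C^\infty$ functions:

- $\zeta:\mathbb R_{\ge0}\to[0,1]$ is nondecreasing, zero on $[0,1/2]$ and one on $[1,\infty)$;
- $\psi:\mathbb R^2\setminus\{0\}\to[0,1]$ is constant on rays, equals one where $2\le p\le4$, and vanishes outside the set where $1<p<5$.

Let $\ell$ be either a positive constant or $\ell(r)=1/(1+r^2)$. Define the $C^\infty$ vector field
$$f(\xi)=-\ell(|\xi|)\,\xi+\zeta(2|\xi|)\frac{\xi_1\xi_2}{|\xi|^2}\begin{bmatrix}\xi_2\\-\xi_1\end{bmatrix},$$
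and let $\Phi_t$ be its flow. The coordinate axes are invariant, and
$$\frac{d}{dt}\ln|x|=-\ell(|x|),\qquad\frac d{dt}p(x)=-\zeta(2|x|).\tag{10}$$
In particular, the position decreases at unit speed while $|x|\ge1/2$.

Let $Z$ be the sector of nonzero points with polar angle in $[\pi/4,\pi/2]$, and let $P$ be the reflection in its bisector. The map $S(\xi)=e^{\zeta(|\xi|)\psi(\xi)}\xi$ is a $C^\infty$ diffeomorphism of the plane that preserves each ray. Put
$$h=S\circ P\circ S^{-1}.$$
Then $h\circ h=\mathrm{id}$ and $|\xi|/e\le|h(\xi)|\le e|\xi|$. We consider two systems:

- $\Sigma_{\rm imp}$ has one mode, flow map $f$ and jump map $h$;
- $\Sigma_{\rm sw}$ has two alternating modes and no jumps, with $f_1=f$ and $f_2(\xi)=Dh(h(\xi))f(h(\xi))$.

The flow of $f_2$ is $h\circ\Phi_t\circ h$. Hence, if $x$ solves $\Sigma_{\rm sw}$, the function equal to $x$ in mode 1 and to $h(x)$ in mode 2 solves $\Sigma_{\rm imp}$.

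**Lemma 5.1.** *Every solution of $\Sigma_{\rm imp}$ with $\sigma\in\mathcal S_5$ satisfies*
$$|x(t)|\le\exp\Big(1-\int_0^t\ell(|x(s)|)\,ds\Big)|x(0)|.$$

*Proof.* By (10), it suffices to show that at most one jump increases the norm. Immediately after such a jump, $1<p(x)<5$. After five units of flow, either $|x|\le1/2$ or $p(x)<0$, and in the latter case $x\notin Z$. The disc of radius $1/2$ and the complement of $Z$ are both forward invariant under the flow and under $h$. On both sets $h$ preserves the norm. ∎

The central estimate is the following. Its proof is given in Section VI-C.

**Lemma 5.2.** *Let $r_0\ge1$, and suppose that $\ell(r)\le\lambda$ for $r\ge r_0$. Let $T\ge5$, and let $k,N,B,m_2\ge1$ and $\Delta,m_1\ge0$ be integers such that*
$$m_1(\Delta+1)>(k-2)(N+1),\qquad m_2(B-1)(N-k-\Delta)\ge N^2T.\tag{11}$$
*If $\Sigma_{\rm imp}$ or $\Sigma_{\rm sw}$ has a certificate of dimension $k$ for dwell time $T$, then*
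$$6\lambda T\,(2B)^{m_1+m_2-1}>1.$$

Informally, a jump amplifies some states, and these leave $Z$ before the next jump. A bound with only $k$ components cannot follow their departure exactly. It must also admit slightly smaller states that lag slightly behind. The proof accumulates these lags until they last a full period.

*Proof of Theorems 3.1b) and 3.2b).* Take $\ell\equiv\lambda=1/(5M)$. By Lemma 5.1, both systems are $(M,5)$-ISS, with $\omega_1(\xi)=|\xi|$ and, for the second mode, $\omega_2(\xi)=|h(\xi)|$. Suppose that there is a certificate of dimension $k$ for $T=5K$. For any parameters satisfying (11), Lemma 5.2 gives
$$M<6K(2B)^{m_1+m_2-1}.$$

First choose
$$N=k^2+1,\quad\Delta=k^2-k,\quad m_1=k-1,\quad m_2=1,\quad B=\lceil N^2T\rceil+1.$$
Then $m_1(\Delta+1)-(k-2)(N+1)=3$ and $N-k-\Delta=1$, so (11) holds. Since $2B\le44k^4K$, we obtain $M<(44k^4K)^k$. This proves Theorem 3.1b).

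Next choose
$$N=4k,\quad\Delta=k,\quad m_1=4k,\quad m_2=k,\quad B=\lceil8T\rceil+1.$$
Again (11) holds, and $2B\le84K$. Hence $M<(84K)^{5k}$, which proves Theorem 3.2b). ∎

*Proof of Theorem 3.3.* Take $\ell(r)=1/(1+r^2)$. For $\Sigma_{\rm imp}$, Lemma 5.1 gives first $|x(t)|\le e|x(0)|$ and then
$$|x(t)|\le|x(0)|\exp\Big(1-\frac{t}{1+e^2|x(0)|^2}\Big).$$
Thus both systems are ISS over $\mathcal S_5$.

Suppose that one of them has a certificate of dimension $k$ for dwell time $T$. A certificate remains valid when $T$ is increased, so we may assume $T\ge5$. Fix integers satisfying (11), for instance the last ones above. Lemma 5.2 applies with $\lambda=1/(1+r_0^2)$ for every $r_0\ge1$. Letting $r_0\to\infty$ gives a contradiction. ∎

## VI. Remaining Proofs

### A. Proof of Proposition 2.3

Let $b>\|u\|_\sigma$ and $v(t)=\|V^{\sigma(t)}(x(t))\|$. The jump maps are continuous and vanish at $(0,0)$. Hence there is $\kappa\in\mathcal K_\infty$, independent of the solution, such that $v(s^-)\le\chi(b)$ implies $v(s)\le\kappa(b)$.

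Fix $t$. If $v\ge\chi(b)$ on $[0,t)$, then (4) gives $v(t)\le\beta(v(0),t)$. Otherwise, let $s=\sup\{r<t:v(r)<\chi(b)\}$. By right continuity, $v\ge\chi(b)$ on $[s,t)$, $s>0$ and $v(s^-)\le\chi(b)$. Applying (4) from time $s$ gives $v(t)\le\beta(\kappa(b),0)$. Let $b\downarrow\|u\|_\sigma$ and use Definition 2.2a). ∎

### B. Proof of Lemma 4.1

Choose a locally Lipschitz $\varrho\in\mathcal K_\infty$ with $\rho\circ\varrho\le e^{-4}\alpha_1$. A *perturbed solution* is a solution of (1) with $\sigma\in\mathcal S_1$ and $u(t)=\varrho(|x(t^-)|)d(t)$, where $d$ is measurable and $|d|\le1$. Write $\omega(t)=\omega_{\sigma(t)}(x(t))$.

By (2) and causality,
$$\sup_{[0,t]}\omega\le\max\Big\{e\,\omega(0),\ e^{-4}\sup_{[0,t]}\omega\Big\}.$$
Thus $\omega\le e\,\omega(0)$, and perturbed solutions exist for all time. A second application of (2) gives $\omega(t)\le e^{1-t/M}\omega(0)$ on $[0,4M]$. Iterating over intervals of length $4M$, we obtain
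$$\omega(t)\le e^{1-3t/(4M)}\omega(0),\qquad t\ge0.\tag{12}$$

Let $U_i(\xi)$ be the supremum of $e^{ct}\omega(t)$ over all $t\ge0$ and all perturbed solutions starting at $\xi$ in mode $i$. By (12), $\omega_i\le U_i\le e\,\omega_i$, and only times $t\le4M$ matter.

Let $\xi$ range over a compact set not containing the origin. On $[0,4M]$, the perturbed solutions are uniformly bounded and undergo at most $4M+1$ events. They therefore depend on $\xi$ in a Lipschitz manner, uniformly in $d$ and $\sigma$. For small $a>0$, replacing each $\omega_j$ by the locally Lipschitz function $\max\{\omega_j,a\}$ leaves the supremum unchanged. Hence $U_i$ is locally Lipschitz away from the origin. It is continuous at the origin by its bounds.

Let $\varphi_i(s,\xi,d)$ be the perturbed solution in mode $i$ without events. Concatenating it with an arbitrary perturbed solution gives
$$e^{cs}U_i(\varphi_i(s,\xi,d))\le U_i(\xi).\tag{13}$$
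Define
$$Q_i(\xi,s)=\sup_de^{cs}U_i(\varphi_i(s,\xi,d))\quad(s\ge0),\qquad Q_i(\xi,s)=U_i(\xi)\quad(s<0).$$
The perturbed vector fields are uniformly locally Lipschitz and vanish at zero. On bounded time intervals, their solutions from a compact set not containing zero therefore stay away from zero. The stated regularity of $Q_i$ follows, and (13) gives i).

For ii), let $\xi_\varepsilon=\varphi_i(\varepsilon,\xi,d)$ with $d\equiv\mu/\varrho(|\xi|)$. For $s\ge0$, inequality (5) follows by concatenation. For $s<0$,
$$e^{c\varepsilon}Q_i(\xi_\varepsilon,s)=e^{c\varepsilon}U_i(\xi_\varepsilon)\le Q_i(\xi,\varepsilon)\le Q_i(\xi,s+\varepsilon).$$

For iii), use the same $d$ on $[0,\varepsilon]$ and place the transition $(i,j)$ at time $\varepsilon$. The resulting state $\xi^+_\varepsilon$ tends to $\xi^+$ as $\varepsilon\to0$, and $\omega_j(\xi_\varepsilon^+)\le U_i(\xi)$. After one further unit of flow, any schedule in $\mathcal S_1$ starting in mode $j$ may be appended. Hence, for every $d'$,
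$$e^{c}\,U_j(\varphi_j(1,\xi^+_\varepsilon,d'))\le U_i(\xi).$$
Letting $\varepsilon\to0$ and using $U_j\le e\,\omega_j$ proves (6). ∎

### C. Proof of Lemma 5.2

Put $\eta=2\lambda T$. Suppose, for a contradiction, that there is a certificate and
$$\eta\le\tfrac13(2B)^{-(m_1+m_2-1)}.\tag{14}$$

**Step 1: Motion of sectors.** For $y\ge0$ and $q\in[0,\infty]$, let $R(y,q)$ be the set of points in the open first quadrant such that
$$\tfrac12\le|\xi|\le r_0e^y,\qquad0\le p(\xi)\le q.$$
Let $0\le\lambda s\le y$ and $\xi\in R(y-\lambda s,\infty)$. By (10), $\Phi_{-s}(\xi)$ belongs to $R(y,\infty)$ and has position $p(\xi)+s$. Therefore
$$\Phi_s(R(y,q+s))\supset R(y-\lambda s,q).\tag{15}$$

The bisector of $Z$ has position $\ln(1+\sqrt2)<1$. A ray with position at least $2$ is thus the mirror image of a ray with position in $(0,1)$, on which $\psi=0$. Consequently, $h(R(y,1))$ contains every $\xi$ with $p(\xi)\ge2$ and $1/2\le|\xi|\le r_0e^{y+\psi(\xi)}$. Flowing for two time units gives, for $y\ge2\lambda$,
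$$\Phi_2\big(h(R(y,1))\big)\supset R(y-2\lambda,\infty)\cup R(y+1-2\lambda,2).\tag{16}$$

**Step 2: Reduction to one flow interval.** Let $V$ be the vector function of mode 1, and define
$$v(y,q)=\sup_{\xi\in R(y,q)}V(\xi)\in\mathbb R^k_{\ge0}.$$
This function is nondecreasing in both arguments.

Use the schedule that starts in mode 1 and has events at $T,2T,\dots$. Call $[2rT,(2r+1)T)$, $r=0,1,\dots$, the *working intervals*. Within each of them we measure time from its start, and values at time $T$ are left limits. In both systems, the evolution from the end of one working interval to the start of the next is $h\circ\Phi_T\circ h$.

Let $z$ solve (3) with $z(0)=v(2,\infty)$. Say that $z$ *covers* $R(y,q)$ at a given time if $z\ge v(y,q)$ at that time. By (4), coverage propagates along the inclusions (15) and (16).

Let $y^*\in[1/3,1]$, and suppose that $z$ covers $R(y^*,1)$ at the end of a working interval. By (16) and (15),
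$$\Phi_T\big(h(R(y^*,1))\big)\supset R(y^*-\lambda T,1).$$
Apply (16) and (15) once more, and recall that $\eta\le1/3$. In the next working interval we then have:

(A) $z$ covers $R(1,2)$ at time $2$;

(B) $z$ covers $R(y^*-\eta,\infty)$ at all times in $[2,T]$.

Call $y^*$ *persistent* if (A) and (B) imply that $z$ covers $R(y^*,1)$ at time $T$. By the choice of $z(0)$, this set is covered at the end of the first working interval. If $y^*$ is persistent, it is covered at the end of every working interval, so $\|z\|\ge\phi_1(1/2)$ at all those times. This contradicts GUAS. It therefore suffices to find a persistent $y^*\in[1/3,1]$.

If $v(1,2)\ge v(2/3,\infty)$, then (A) implies that $z$ covers $R(2/3,\infty)$ at time $2$. By (15), $y^*=1/3$ is persistent. We may thus assume that
$$v_l(1,2)<v_l(2/3,\infty)\quad\text{for some }l.\tag{17}$$

**Step 3: Thresholds.** Let $q_j=1+j/N$ for $0\le j\le N$. For an interval $J=[a,b]\subset[2/3,1]$, define
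$$\pi_l(J)=\#\{j\in\{0,\dots,N\}:v_l(b,q_j)\le v_l(a,\infty)\},\qquad\Pi(J)=\sum_l\pi_l(J).$$
By monotonicity, $v_l(b,q_j)\le v_l(a,\infty)$ holds exactly when $j<\pi_l(J)$. Moreover, $\pi_l$ cannot decrease on passing to a subinterval. By (17), $\Pi([2/3,1])\ge N+1$.

Let $J=[a,b]\subset I=[\underline a,\overline b]$. Call $j\in\{0,\dots,N-1\}$ *good for $(J,I)$* if, for every $l$, either $\pi_l(J)\le j$ or $\pi_l(I)\ge j+2$. In the first case,
$$v_l(a,q_{j+1})\le v_l(a,\infty)<v_l(b,q_j).$$
In the second case,
$$v_l(a,q_{j+1})\le v_l(\overline b,q_{j+1})\le v_l(\underline a,\infty).$$
Hence every good index satisfies the componentwise inequality
$$v(a,q_{j+1})\le\max\{v(b,q_j),\ v(\underline a,\infty)\}.\tag{18}$$
Component $l$ excludes only those $j$ for which $\pi_l(I)\le j+1\le\pi_l(J)$. The number of good indices is therefore at least
$$N-k-\big(\Pi(J)-\Pi(I)\big).\tag{19}$$

**Step 4: Selection of a level.** We construct nested intervals, starting with $I=[2/3,1]$. Stop if $\pi_l(I)\ge1$ for all $l$, or if $m_2$ steps of the second kind below have been made. Otherwise, divide $I$ into $2B$ equal closed intervals and keep every other one, starting with the lowest. Call these $J_1<\dots<J_B$.

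1. If $\Pi(J_r)>\Pi(I)+\Delta$ for some $r$, replace $I$ by one such $J_r$.
2. Otherwise, record the pairs $(J_2,I),\dots,(J_B,I)$ and replace $I$ by $J_1$.

After $m_1$ steps of the first kind, (11) gives
$$\Pi(I)\ge N+1+m_1(\Delta+1)>(k-1)(N+1).$$
Since each $\pi_l$ is at most $N+1$, all of them are then positive. Thus the process stops after at most $m_1+m_2-1$ steps.

Write the final interval as $I^*=[a^*,y^*]$. By (14), its length is at least $\eta$. Hence (B) implies
$$z\ge v(a^*,\infty)\quad\text{at all times in }[2,T].\tag{20}$$

**Step 5: The level $y^*$ is persistent.** If $\pi_l(I^*)\ge1$ for all $l$, then $v(y^*,1)\le v(a^*,\infty)$, and (20) gives the conclusion.

Otherwise, $m_2(B-1)$ pairs have been recorded. By (19), each has at least $N-k-\Delta$ good indices. By (11) and the pigeonhole principle, some index $j$ is good for at least $NT$ recorded pairs. List the smaller intervals of these pairs in decreasing order as $[a_1,b_1],[a_2,b_2],\dots$.

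These intervals lie above $I^*$. Because alternate subintervals were discarded, they are at distance at least $\eta$ from $I^*$ and from one another. The larger interval of each recorded pair contains $I^*$, so (18) yields
$$v(a_r,q_{j+1})\le\max\{v(b_r,q_j),\ v(a^*,\infty)\}.\tag{21}$$

Let $t_r=2+(r-1)/N$. Fewer than $NT$ of these times precede $T$. We show by induction that $z$ covers $R(b_r,q_j)$ at each $t_r<T$. For $r=1$ this follows from (A).

If it holds at $t_r$, then (20) and (21) show that $z$ also covers $R(a_r,q_{j+1})$ at $t_r$. By (15), $z$ covers $R(a_r-\eta,q_j)$ throughout $[t_r,\min\{t_{r+1},T\}]$. This set contains $R(b_{r+1},q_j)$, which completes the induction. It also contains $R(y^*,1)$. Taking the last $r$ with $t_r<T$, we conclude that $z$ covers $R(y^*,1)$ at time $T$.

Thus $y^*$ is persistent, which is the required contradiction. ∎

## VII. Conclusions

We have determined the worst-case strength of the monotone comparison method with time-invariant Lyapunov functions under a minimum dwell time. For $(M,\theta)$-ISS systems, $k$ functions per mode lose a factor $M^{1/k}$, up to factors polynomial in $k$. A fixed loss requires a number of functions of order $\ln M$. For general ISS systems, no finite number need suffice. The examples behind the lower bounds are nonlinear, and we do not know whether the exponent $1/k$ is also optimal among linear systems. The corresponding bounds for average and maximum dwell times are also left open.

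## References

[1] V. Lakshmikantham, D. D. Bainov, and P. S. Simeonov, *Theory of Impulsive Differential Equations*. World Scientific, 1989.

[2] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[3] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[4] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[5] J. P. Hespanha, D. Liberzon, and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, vol. 44, 2008.

[6] S. Dashkovskiy and A. Mironchenko, "Input-to-state stability of nonlinear impulsive systems," *SIAM J. Control Optim.*, vol. 51, 2013.

[7] J. L. Mancilla-Aguilar and H. Haimovich, "Uniform input-to-state stability for switched and time-varying impulsive systems," arXiv:1904.03440, 2019.

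[8] F. Wirth, "A converse Lyapunov theorem for linear parameter-varying and linear switching systems," *SIAM J. Control Optim.*, vol. 44, 2005.

[9] M. Della Rossa, "Converse Lyapunov results for switched systems with lower and upper bounds on switching intervals," *Automatica*, vol. 163, 2024.

[10] S. Ahmed, P. Bachmann, and S. Trenn, "Lyapunov characterization for ISS of impulsive switched systems," arXiv:2410.22521, 2024.

[11] C. Briat, F. Ferrante, and C. Prieur, "Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions," arXiv:2607.17260, 2026.

[12] L. I. Allerhand and U. Shaked, "Robust stability and stabilization of linear switched systems with dwell time," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[13] M. Della Rossa, M. Pasquini, and D. Angeli, "Continuous-time switched systems with switching frequency constraints: Path-complete stability criteria," *Automatica*, vol. 137, 2022.

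[14] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," *ESAIM Control Optim. Calc. Var.*, vol. 31, 2025.

[15] R. Bellman, "Vector Lyapunov functions," *J. SIAM Control*, vol. 1, 1962.

[16] V. M. Matrosov, "On the theory of stability of motion," *J. Appl. Math. Mech.*, vol. 26, 1962.

[17] W. Ren and J. Xiong, "Vector-Lyapunov-function-based input-to-state stability of stochastic impulsive switched time-delay systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[18] P. Mason, U. Boscain, and Y. Chitour, "Common polynomial Lyapunov functions for linear switched systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[19] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Anal. Hybrid Syst.*, vol. 21, 2016.

[20] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Systems Control Lett.*, vol. 24, 1995.

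[21] D. R. Cox, *Renewal Theory*. Methuen, 1962.

[22] B. Dushnik and E. W. Miller, "Partially ordered sets," *Amer. J. Math.*, vol. 63, 1941.

[23] V. Lakshmikantham and S. Leela, *Differential and Integral Inequalities*, vol. I. Academic Press, 1969.
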